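\documentclass[a4paper]{article}
\usepackage{amssymb,amsthm,amsmath}
\numberwithin{equation}{section}
\newcommand{\E}{{\rm E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Upper Tails of Cumulative Distance Enumerators\\
of Random Codes and the Elias Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a uniformly random (not necessarily linear) $q$-ary code of length $n$
and rate $r$, the number of pairs of codewords at distance at most
$\delta n$ is known to reach $q^{tn}$ with vanishing probability when
$t\ge 2r-r_\delta$, where $r_\delta$ is the Gilbert-Varshamov bound.
For fixed $q$, $0<\delta<1-q^{-1}$, $0<r<1$ and every such $t>0$, apart
from at most two boundary values, the logarithm of this probability is
found up to a factor $1+o(1)$. For $t<2\min\{r,1-\rho_\delta\}$ the
logarithm to the base $q$ is asymptotic to
$-\sqrt2\,(\rho_\delta-r+t/2)\,n\,q^{tn/2}$, where $\rho_\delta$ is the
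Elias bound (its convex envelope if $q\ge3$). For larger $t$ the answer is
expressed through an edge-isoperimetric number of the Hamming space, until
the event becomes impossible. For independent codewords the first formula
holds up to $t<2r$, and a range of deviations exponentially smaller than
the mean is settled as well. If $r\ge2r_\delta$, that range contains a
further threshold, below which the Elias bound no longer gives the answer.
\end{abstract}

\section{Introduction}

Let $F$ be an alphabet with $q\ge2$ letters. A code of length $n$ and rate
$r\in(0,1)$ is a set of $q^{rn}$ words of $F^n$. Given
$0<\delta<1-q^{-1}$, we call two words {\em close} if their Hamming
distance is at most $\delta n$. The highest asymptotic rate of codes
without close pairs is at least the bound $r_\delta$ of Gilbert \cite{Gil}
and Varshamov \cite{V}, and at most the {\em Elias bound}, see \cite{Ba}.
For $q\ge3$ the Elias bound is not convex in $\delta$, and its convex
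envelope is still an upper bound, see Kaipa \cite{K}. We denote this
envelope by $\rho_\delta$; for $q=2$ it is the Elias bound itself.

A random code does contain close pairs once $r>\frac12r_\delta$; for the
binary case see Barg and Forney \cite{BF}. Fan, Ling, Liu, Shen and Xing
\cite{F} named the number $Y$ of close pairs the {\em cumulative distance
enumerator}, and proved that $t=2r-r_\delta$ is a sharp threshold for the
event $Y\ge q^{tn}$. Their estimate of its probability is exponentially
small for $t>2r-r_\delta$, and has the order $1/\sqrt n$ at the threshold
point. We ask how far these estimates can be improved.

It is known that they are not sharp when $t>0$. For the analogous pair
enumerators of constant composition codes, Tamir, Merhav, Weinberger and
Guill\'en i F\`abregas \cite{T} showed that the decay above the typical
growth rate is faster than exponential; see also \cite{TC} for related
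concentration results. If the codewords are independent, the inequality of
Gin\'e, Lata{\l}a and Zinn \cite{GLZ} for $U$-statistics gives the bound
$\exp(-cq^{tn/2})$. As far as we know, the order of the logarithm of the
probability has not been determined before.

The closest exact result is due to Chatterjee and Harel \cite{CH}. They
determined the upper tail of the number of edges of a random geometric
graph in a {\em fixed} dimension, where the extra edges come from a clique
in a ball whose diameter is the connection distance. Two things change in
the Hamming space, whose dimension grows. A set in which almost all pairs
are close can be exponentially larger than any set in which all pairs are
close. Moreover, a single cluster has to compete with configurations in
which some words are exponentially more expensive than others.

In this paper we prove that, if $t\ge2r-r_\delta$ and
$0<t<2\min\{r,1-\rho_\delta\}$, then
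\begin{equation}\label{intro}\textstyle
\log_q\Pr\big(Y\ge q^{tn}\big)=
-\sqrt2\,\big(\rho_\delta-r+\frac t2+o(1)\big)\,n\,q^{tn/2}.
\end{equation}
Thus the Elias bound, which is not tight for the rate of binary codes, is
the exact constant in this problem. We also locate the point $t=\Phi(r)$
beyond which the event is impossible. For $t\ge2r-r_\delta$ with
$2(1-\rho_\delta)<t<\Phi(r)$, we show that the logarithm is asymptotic to
$-(1-r)n$ times the least size of a set with $q^{tn}$ close pairs; for this
size we give only the growth rate. In both cases a construction shows that
the upper bound cannot be improved.

For independent codewords, (\ref{intro}) holds for all
$t\ge2r-r_\delta$ with $0<t<2r$. In this ensemble we also treat a range of
deviations exponentially smaller than the mean. There the constant is the
value of an extremal problem with two kinds of words, and for some
parameters two kinds are strictly cheaper than one.

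Section 2 contains the notation and the extremal problems. Independent
codewords are treated in Section 3, and the uniformly random codes of
\cite{F} in Section~4. Section 5 is a short conclusion.

\section{The Elias bound and two extremal problems}

The parameters $q$, $\delta$, $r$ and $t$ are fixed while $n\to\infty$. We
take integers $d$ and $M$ with
\begin{equation}\label{parameters}
d=\delta n+O(1),\quad 0<\delta<\delta_0=1-q^{-1};\qquad
M=q^{rn+O(1)},\quad 0<r<1.
\end{equation}
From now on ``close'' means at distance at most $d$, and all balls have
radius $d$. We write $\exp_q(x)=q^x$. Entropy $H$ and mutual information
$I$ are taken to the base $q$, and
$H_q(x)=x\log_q(q-1)-x\log_qx-(1-x)\log_q(1-x)$. Then
$r_\delta=1-H_q(\delta)$, and by \cite[Eqn (2.3)]{F} the fraction of $F^n$
occupied by a ball is
\begin{equation}\label{beta}
\beta=\Theta\big(n^{-1/2}q^{-r_\delta n}\big).
\end{equation}
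The bound $\rho_\delta$ is given by
\begin{equation}\label{rho}
\rho_\delta=\begin{cases}
1-H_q\big(\delta_0-\sqrt{\delta_0(\delta_0-\delta)}\,\big),
 & \delta\le\frac{2q-3}{q(q-1)};\\[3pt]
(\delta_0-\delta)\frac{q-1}{q-2}\log_q(q-1), & \mbox{otherwise};
\end{cases}
\end{equation}
the second case does not occur for $q=2$.

A {\em triple} $(Z,Z',W)$ consists of two random letters $Z,Z'\in F$ and a
random variable $W$ with finitely many values. It is a
{\em $\delta$-triple} if $\Pr(Z\ne Z')\le\delta$. To {\em dilute} a triple
by $\eta$ is to replace, with probability $\eta$, both letters by one fixed
letter, and to record in $W$ whether this was done. This multiplies
$\Pr(Z\ne Z')$ and all entropies conditional on $W$ by $1-\eta$.

A pair of numbers $(D,D')$ is {\em admissible} if
$$D=1-H(Z|W),\qquad D'=1-H(Z'|W)$$
for a $\delta$-triple in which $Z$ and $Z'$ are independent given $W$.

\medskip{\bf Lemma 2.1.}~ {\it
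We have $r_\delta<\rho_\delta<1$, and the pairs
$(\rho_\delta,\rho_\delta)$ and $(1,r_\delta)$ are admissible. Every
admissible pair satisfies $D,D'\ge r_\delta$ and $DD'\ge\rho_\delta^2$.}

\medskip{\bf Proof.}~
For $0\le y\le1$ let $\pi_y$ be the distribution which gives the mass
$p_1=q^{-1}+\delta_0y$ to a fixed letter and $p_2=(1-y)/q$ to each of the
others. Put $g(y)=1-H(\pi_y)=1-H_q(\delta_0(1-y))$ and
$\theta=1-\delta/\delta_0$, so that $r_\delta=g(\theta)$. For a
distribution $\pi$ on $F$ put
$\phi(\pi)=\delta_0^{-1}\sum_a(\pi(a)-q^{-1})^2\in[0,1]$; then
$\phi(\pi_y)=y^2$. We first recall, with a proof, an inequality of
Harremo\"es and Tops{\o}e \cite{HT}:
\begin{equation}\label{HT}
1-H(\pi)\ge g\big(\sqrt{\phi(\pi)}\,\big).
\end{equation}
Let $\phi(\pi)=y^2$, where we may assume $0<y<1$. By Cauchy's inequality
$\pi(a)\le p_1$ for all $a$. Let $Q$ be the quadratic which agrees with
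$p\ln p$ at $p_1$ and is tangent to it at $p_2$. The third derivative of
$p\ln p$ is negative, so $p\ln p\ge Q(p)$ on $[0,p_1]$ by the remainder
formula for interpolation. The sum $\sum_aQ(\pi(a))$ depends only on
$\phi(\pi)$, and equality holds for $\pi_y$. This gives (\ref{HT}).

Next, $g(0)=g'(0)=0$ and $g''(y)=\frac{q-1}{(1-y)(1+(q-1)y)\ln q}$. For
$\lambda\ge2$,
$$\textstyle
\big(yg'-\lambda g\big)''=
g''(y)\left(\frac1{1-y}+\frac1{1+(q-1)y}-\lambda\right).
$$
The last factor is strictly convex, is at most $0$ at $y=0$, and tends to
infinity as $y\to1$. So on $(0,1)$ it is first negative (possibly on an
empty interval) and then positive. Integrating twice, we see that
$yg'-\lambda g$ stays positive after any point of $(0,1)$ where it is
non-negative. In other words, $yg'/g$ is increasing once it has reached
$2$. For $q\ge3$, substitution shows that it equals $2$ at
$y_0=\frac{q-2}{q-1}$, where $g(y_0)=\frac{q-2}q\log_q(q-1)$. For $q=2$ it
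exceeds $2$ throughout $(0,1)$, and we put $y_0=0$. Define
$$
\psi(\phi)=g(\sqrt\phi)\ \mbox{ for }\phi\ge y_0^2,\qquad
\psi(\phi)=\phi\,g(y_0)/y_0^2\ \mbox{ for }\phi<y_0^2.
$$
Then $\psi(\theta)=\rho_\delta$. Since $g(y)/y^2$ decreases on $(0,y_0)$,
we have $\psi(\phi)\le g(\sqrt\phi)$ everywhere. The function
$\phi\psi'/\psi$ is non-decreasing and at least $1$. Hence $\ln\psi$ is a
convex function of $\ln\phi$. Also $\psi/\phi$ is non-decreasing, so that
$\psi'=(\phi\psi'/\psi)(\psi/\phi)$ is non-decreasing and $\psi$ is convex.

Consider an admissible pair. Let $\pi,\pi'$ be the distributions of $Z,Z'$
given $W$, and let $\bar\phi=\E\phi(\pi)$, $\bar\phi'=\E\phi(\pi')$. By
Cauchy's inequality,
$$\textstyle
\delta_0\theta\le\Pr(Z=Z')-q^{-1}
=\E\sum_a(\pi(a)-q^{-1})(\pi'(a)-q^{-1})
\le\delta_0\sqrt{\bar\phi\bar\phi'}.
$$
By (\ref{HT}) and the two convexity properties of $\psi$,
$$\textstyle
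DD'\ge\psi(\bar\phi)\psi(\bar\phi')
\ge\psi\big(\sqrt{\bar\phi\bar\phi'}\,\big)^2\ge\rho_\delta^2.
$$
Fano's inequality gives $H(Z'|W)=H(Z'|W,Z)\le H_q(\delta)$, that is,
$D'\ge r_\delta$; likewise $D\ge r_\delta$.

The pair $(1,r_\delta)$ comes from independent letters with distributions
$\pi_1$ and $\pi_\theta$. For $(\rho_\delta,\rho_\delta)$, put
$y=\max\{y_0,\sqrt\theta\}$ and let $W$ give both letters the distribution
$\pi_y$ with probability $\theta/y^2$, and the uniform distribution
otherwise. Finally $\theta<y<1$ and $g$ is convex, so
$1>\rho_\delta=\theta g(y)/y^2>\theta g(y)/y\ge g(\theta)=r_\delta$. \qed

\medskip
Our first extremal problem is the following. For $0\le b<r_\delta$ let
\begin{equation}\label{J}
J(b)=\inf\Big\{\sqrt{(D'-b)(2D-D'-b)}\;:\;
(D,D')\mbox{ admissible},\ D\ge D'\Big\}.
\end{equation}
By Lemma 2.1, $r_\delta-b\le J(b)\le\rho_\delta-b$.

\medskip{\bf Lemma 2.2.}~ {\it
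There is a number $b_\delta$ with $\frac12r_\delta<b_\delta<r_\delta$ such
that $J(b)=\rho_\delta-b$ for $b\le b_\delta$, and $J(b)<\rho_\delta-b$ for
$b>b_\delta$.}

\medskip{\bf Proof.}~
Write $\rho=\rho_\delta$. A pair with $D'\ge\rho$ gives a value at least
$\rho-b$ in (\ref{J}). If $D'<\rho$, then
$D-\rho\ge\rho(\rho-D')/D'>0$ by Lemma 2.1, and
$$
(D'-b)(2D-D'-b)-(\rho-b)^2=2(D-\rho)(D'-b)-(\rho-D')^2.
$$
Thus $J(b)=\rho-b$ if and only if $b\le b_\delta$, where $b_\delta$ is the
infimum of $D'-\frac{(\rho-D')^2}{2(D-\rho)}$ over the admissible pairs
with $D'<\rho$. This expression is at least
$\frac{D'}2(1+\frac{D'}\rho)\ge\frac{r_\delta}2(1+\frac{r_\delta}\rho)$.
The pair $(1,r_\delta)$ shows that $b_\delta<r_\delta$. \qed

\medskip
The next lemma is the reason why two kinds of words suffice. By $e(G)$ we
denote the number of edges of a graph $G$.

\medskip{\bf Lemma 2.3.}~ {\it
Let the vertices of a graph $G$ have positive weights $c_v$, and let $J>0$.
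If $c_v(2c_u-c_v)\ge J^2$ for every edge $uv$ with $c_u\ge c_v$, then
$\sum_vc_v\ge J\sqrt{2e(G)}$.}

\medskip{\bf Proof.}~
We may take $J=1$. Call a vertex heavy if its weight is at least $1$, and
light otherwise. Since $c_u^2\ge c_v(2c_u-c_v)$, every edge has a heavy
end. Let $h$ be the number of heavy vertices, and let $A$ and $B$ be the
total weights of the heavy and of the light vertices. If all light vertices
are isolated, then $2e(G)\le h^2\le A^2$.

Otherwise choose a light vertex whose degree $k$ and weight $c$ maximize
$k/c$. Then $2e(G)\le h^2+2Bk/c$. Each of its neighbours has weight at
least $a=\frac12(c+c^{-1})$. Hence $h\ge k$, $A-h\ge(a-1)k$ and $A\ge ak$,
and therefore
$$
(A+B)^2-h^2\ge(a^2-1)k^2+2akB+B^2
\ge2kB\big(a+\sqrt{a^2-1}\,\big)=2Bk/c.
$$
So $(A+B)^2\ge2e(G)$. \qed

\medskip
In the second extremal problem $Z$ and $Z'$ may be dependent given $W$.
For $0\le\sigma\le1$ let
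\begin{equation}\label{Phi}
\Phi(\sigma)=\max\big\{H(Z,Z'|W)\;:\;H(Z|W)+H(Z'|W)\le2\sigma\big\},
\end{equation}
the maximum being over all $\delta$-triples. As we run through all triples,
the vector formed by $\Pr(Z\ne Z')$ and the two entropy expressions in
(\ref{Phi}) fills the convex hull of a compact subset of ${\mathbb R}^3$.
So the maximum is attained and $\Phi$ is concave.

\medskip{\bf Lemma 2.4.}~ {\it
The function $\Phi$ is continuous and strictly increasing, and
$(2-r_\delta)\sigma\le\Phi(\sigma)\le2\sigma$. We have
$\Phi(\sigma)=2\sigma$ if and only if $\sigma\le1-\rho_\delta$.}

\medskip{\bf Proof.}~
Subadditivity and Fano's inequality give
$\Phi(\sigma)\le\min\{2\sigma,\sigma+H_q(\delta)\}$. A uniform letter sent
through the $q$-ary symmetric channel gives $\Phi(1)=2-r_\delta$. In
particular $\Phi(\sigma)<\Phi(1)$ for $\sigma<1$, and the first sentence
follows from concavity. If $\Phi(\sigma)=2\sigma$, then the letters of an
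optimal triple are independent given $W$, and
$2-2\sigma=D+D'\ge2\rho_\delta$ by Lemma 2.1. The converse follows from the
pair $(\rho_\delta,\rho_\delta)$ and concavity. \qed

\section{Random codes with independent codewords}

In this section $X_1,\dots,X_M$ are independent uniform words of $F^n$.
They define a graph on the indices $1,\dots,M$, in which $i$ and $j$ are
adjacent if $X_i$ and $X_j$ are close. Let $\tilde Y$ be its number of
edges, so that $\E\tilde Y=\binom M2\beta$.

\medskip{\bf Theorem 3.1.}~ {\it
Assume that
\begin{equation}\label{range}\textstyle
\max\big\{0,\ 2(r-r_\delta),\ \frac23(2r-r_\delta)\big\}<t<2r,
\end{equation}
and let $x=q^{tn+o(n)}$. Then
$$\textstyle
\Pr\big(\tilde Y\ge\E\tilde Y+x\big)=
\exp_q\Big(-\big(J(r-\frac t2)+o(1)\big)\,n\sqrt{2x}\Big).
$$}

{\bf Proof.}~
Put $b=r-\frac t2\in(0,r_\delta)$, $J=J(b)$ and $s=\sqrt x$; thus
$M/s=q^{bn+o(n)}$. By (\ref{beta}) and (\ref{range}),
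\begin{equation}\label{small}
1/s,\quad s/M,\quad M\beta/s,\quad M^2\beta/s^3
\quad\mbox{are exponentially small}.
\end{equation}
Fix $0<\eps<\frac16$. We shall use the following obvious fact: if
$0\le U\le M^2$ and $u\ge0$, then
\begin{equation}\label{reverse}
\E U\ge u+1\quad\Longrightarrow\quad\Pr(U\ge u)\ge M^{-2}.
\end{equation}

The first step is the construction which gives the lower bound. Take a
triple whose value in (\ref{J}) is less than $J+\eps$. Let $\bar Z,\bar Z'$
be copies of $Z,Z'$, all four letters being independent given $W$. By
Cauchy's inequality, at least one of $\Pr(Z\ne\bar Z)$ and
$\Pr(Z'\ne\bar Z')$ is at most $\delta$. In the second case we replace $Z$
by $\bar Z'$; the pair becomes $(D',D')$ and the value does not increase.
After a slight dilution we may therefore assume that
$$
\Pr(Z\ne Z')<\delta,\qquad\Pr(Z\ne\bar Z)<\delta,\qquad
J_1:=\sqrt{c'(2c-c')}<J+\eps,
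$$
where $c=D-b\ge c'=D'-b>0$.

Divide the coordinates into blocks of sizes $n\Pr(W=w)+O(1)$. Let $T$ be
the set of words whose composition on each block is a fixed rounding of the
distribution of $Z$ given $W=w$, and define $T'$ from $Z'$ in the same way.
Then $|T|=q^{(1-D)n+o(n)}$ and $|T'|=q^{(1-D')n+o(n)}$. A uniform word of
$T$ is close to an independent uniform word of $T$, or of $T'$, with
probability $1-o(1)$. If $D>D'$, then $T$ and $T'$ are disjoint for large
$n$; if $D=D'$, we discard $T'$. Put
$$
m=\big\lceil(1+\eps)\sqrt{2x}\,c'/J_1\big\rceil,\qquad
m'=\big\lceil(1+\eps)\sqrt{2x}\,(c-c')/J_1\big\rceil.
$$
Then $\frac12m^2+mm'\ge(1+\eps)^2x$ and
$mc+m'c'=(1+\eps)J_1\sqrt{2x}+O(1)$.

Let $\cal B$ be the event that exactly $m$ of the $X_i$ lie in $T$ and
exactly $m'$ lie in $T'$. For $\nu=q^{-n}|T\cup T'|$ we have $M\nu=o(s)$,
because $D'>b$. So the multinomial formula gives
\begin{equation}\label{plant}
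\Pr({\cal B})=\exp_q\big(-n(mc+m'c'+o(s))\big).
\end{equation}
Given $\cal B$, the words in $T\cup T'$ form at least
$((1+\eps)^2-o(1))x$ close pairs on average. At most a fraction $2\nu$ of
the close pairs of $F^n$ meet $T\cup T'$, so the other words form at least
$$\textstyle
\binom{M-m-m'}2\beta(1-2\nu)=\E\tilde Y-O(sM\beta)=\E\tilde Y-o(x)
$$
close pairs on average. By (\ref{reverse}),
$\Pr(\tilde Y\ge\E\tilde Y+x)\ge M^{-2}\Pr({\cal B})$ for large $n$. As
$\eps$ is arbitrary, the lower bound follows.

The second step shows that the extra edges must lie in a small set. The
removal of a maximal family of disjoint stars is a known device for upper
tails, see e.g.\ \cite{Wa}.

\medskip{\bf Lemma 3.1.}~ {\it
Let $\kappa=4/(r_\delta-b)$. Outside an event of probability
$O(q^{-2ns})$, if $\tilde Y\ge\E\tilde Y+x$, then some set of at most
$\kappa s$ indices spans at least $(1-2\eps)x$ edges.}

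\medskip{\bf Proof.}~
Let $L=\lceil s/n^2\rceil$. By a star we mean a set of $L$ indices whose
words lie in a common ball. The probability that there are $j$ disjoint
stars is at most
$$\textstyle
q^{nj}\binom M{jL}(j\beta)^{jL}\le\big(q^{n/L}eM\beta/L\big)^{jL}
=\exp_q\big(-(r_\delta-b-o(1))njL\big).
$$
For $j=\lceil3n^2/(r_\delta-b)\rceil$ this is $O(q^{-2ns})$. Outside this
event, the union $A$ of a maximal family of disjoint stars has size at most
$\kappa s$, and its complement contains no star. At most $|A|L=o(x)$ edges
join $A$ to its complement. So, if $A$ spans fewer than $(1-2\eps)x$ edges,
the complement spans at least $\E\tilde Y+\eps x$ edges. There are
$e^{O(ns)}$ possible sets $A$, while $x/L\sim n^2s$. It is therefore enough
to show, for each $M'\le M$, that with probability at most
$2\exp(-\eps^2x/(4L))$ the indices $1,\dots,M'$ contain no star and span at
least $\binom{M'}2\beta+\eps x$ edges.

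For $z\in F^n$ let $f_i(z)$ be the number of $j\le i$ with $X_j$ close to
$z$, minus $i\beta$. Norms and means of functions are taken for the uniform
measure on $F^n$, so $f_i$ has mean zero. Let $Pf(z)$ be the average of $f$
over the ball around $z$. The operator $P$ preserves the mean and does not
increase $\|\cdot\|_2$ or $\|\cdot\|_\infty$. Thus
$$\textstyle
S_i=\sum_{j\le i}f_{j-1}(X_j),\qquad S_i'=\sum_{j\le i}(Pf_{j-1})(X_j)
$$
are martingales. The first $i$ indices span $\binom i2\beta+S_i$ edges, and
expanding the square gives
\begin{equation}\label{norm}
\|f_i\|_2^2=i\beta(1-\beta)+2\beta S_i'.
\end{equation}
Let $\tau$ be the first $i$ with $\|f_i\|_\infty>L$ or $\|f_i\|_2^2>xL/M$,
and $\tau=M'$ if there is none. Stopped at $\tau$, both martingales have
increments at most $L$ in absolute value, and conditional variances summing
to at most $v=xL$. By Freedman's inequality \cite{Fr}, such a martingale
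reaches a level $a>0$ with probability at most $\exp(-a^2/(2v+2La))$. Hence
$S_\tau,S'_\tau<\eps x$ except with probability $2\exp(-\eps^2x/(4L))$.

Suppose that these two inequalities hold and that there is no star. Then
$-M\beta\le f_\tau<L$. By (\ref{small}) and (\ref{norm}) we get
$\|f_\tau\|_\infty\le L$ and $\|f_\tau\|_2^2\le M\beta+2\beta x=o(xL/M)$.
So $\tau=M'$ and $S_{M'}<\eps x$, as required. \qed

\medskip
The third step bounds the entropy of a few words which realize a given
graph. It uses the conditioning argument of Montanari \cite{Mo} and of
Raghavendra and Tan~\cite{RT}.

\medskip{\bf Lemma 3.2.}~ {\it
Fix $\gamma>0$ and let $k=\lfloor\sqrt n\rfloor$. Let $G$ be a graph on
$\{1,\dots,k\}$ with minimum degree at least $\gamma k$. Let
$U_1,\dots,U_k$ be random words, with any joint distribution, such that
$U_u$ and $U_v$ are always close when $uv$ is an edge. Then, uniformly in
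$G$ and the distribution,
$$
kn-H(U_1,\dots,U_k)\ge n\big(bk+J\sqrt{2e(G)}-o(k)\big).
$$}

{\bf Proof.}~
Let $Z_1,\dots,Z_k$ be the letters of the $k$ words in one uniformly random
coordinate. By subadditivity and concavity of entropy,
$H(U_1,\dots,U_k)\le nH(Z_1,\dots,Z_k)$. Also $\Pr(Z_u\ne Z_v)\le d/n$ for
every edge $uv$.

Let $l=\lceil\sqrt k\rceil$. For any vertices $u,v_1,\dots,v_l$ the chain
rule gives
$\sum_{j=1}^{l}I(Z_u;Z_{v_j}|Z_{v_1},\dots,Z_{v_{j-1}})\le1$. Averaging over
the vertices, we find a set $S$ of fewer than $l$ vertices such that
$W=(Z_v)_{v\in S}$ satisfies
$$\textstyle\sum_{u,v}I(Z_u;Z_v|W)\le k^{3/2}.$$
Delete from $G$ the at most $k^{7/4}$ edges with $I(Z_u;Z_v|W)>k^{-1/4}$,
and then the isolated vertices. By the degree condition, the resulting
graph $G'$ has $k-o(k)$ vertices and $e(G)-o(k^2)$ edges.

For an edge $uv$ of $G'$, make $Z_u$ and $Z_v$ independent given $W$,
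keeping their conditional distributions. By Pinsker's inequality they now
differ with probability at most $d/n+O(k^{-1/8})$. A dilution by some
$\eta=o(1)$, the same for all edges, gives a $\delta$-triple. So, with
$D_v=1-(1-\eta)H(Z_v|W)$, the pair $(D_u,D_v)$ is admissible for every edge
of $G'$. By Lemma 2.1 and (\ref{J}), Lemma 2.3 applies to $G'$ with the
weights $D_v-b$. Hence
\begin{align*}
k-H(Z_1,\dots,Z_k)&\textstyle\ \ge\ \sum_{v}\big(1-H(Z_v|W)\big)-|S|\\
&\textstyle\ \ge\ \sum_{v\in G'}D_v-o(k)
\ \ge\ bk+J\sqrt{2e(G)}-o(k),
\end{align*}
which proves the lemma. \qed

\medskip{\bf Lemma 3.3.}~ {\it
Fix $\gamma>0$. Uniformly for $m\ge n$ and $0\le y\le\binom m2$, the
probability that the graph of $m$ independent uniform words has at least
$y$ edges and minimum degree at least $\gamma m$ is at most
$\exp_q\big(-n(bm+J\sqrt{2y}-o(m))\big)$.}

\medskip{\bf Proof.}~
Suppose that the probability $p$ is positive, and let $U_1,\dots,U_m$ be
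the words conditioned on the event. They are exchangeable. With
$k=\lfloor\sqrt n\rfloor$, subadditivity gives
$$
-\log_qp=mn-H(U_1,\dots,U_m)
\ge\lfloor m/k\rfloor\big(kn-H(U_1,\dots,U_k)\big).
$$
Let $\Gamma$ be the graph of $U_1,\dots,U_k$. It is distributed as the
subgraph induced on a random sample of $k$ of the $m$ vertices. We apply
Hoeffding's inequality for sampling without replacement \cite{Ho}. With
probability $1-o(1)$, every sampled vertex is adjacent to the same fraction
of the sample as of the whole graph, up to $O(k^{-1/3})$, and the sample
mean of the latter fractions is within $O(k^{-1/3})$ of their mean over all
vertices. In that case $\Gamma$ has minimum degree at least $\gamma k/2$,
and $\sqrt{2e(\Gamma)}\ge k\sqrt{2y}/m-o(k)$.

Apply Lemma 3.2 conditionally on each such value of $\Gamma$, and bound the
conditional entropy by $kn$ for the other values. Since
$H(\Gamma)\le k^2=o(kn)$,
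$$
kn-H(U_1,\dots,U_k)\ge kn\big(b+J\sqrt{2y}/m-o(1)\big),
$$
and the lemma follows. \qed

\medskip
We can now finish the proof of Theorem 3.1. From the set given by Lemma
3.1, delete indices of degree less than $\eps s/\kappa$, one at a time, as
long as possible. At most $\eps x$ edges are lost. There remains a set of
$m$ indices, $s\le m\le\kappa s$, with at least $(1-3\eps)x$ edges and
minimum degree at least $\eps\kappa^{-2}m$. The number of sets of $m$
indices is at most $(eM/s)^m=q^{(b+o(1))nm}$. Summing the bound of Lemma
3.3 over these sets and over $m$, we get
$$
\Pr\big(\tilde Y\ge\E\tilde Y+x\big)\le O(q^{-2ns})+
\exp_q\big(-nJ\sqrt{2(1-3\eps)x}+o(ns)\big).
$$
Since $J<1$ and $\eps$ is arbitrary, Theorem 3.1 is proved. \qed

\medskip
Together with Lemma 2.2, the theorem has the following consequence.

\medskip{\bf Corollary 3.1.}~ {\it
Under the assumptions of Theorem 3.1, the constant $J(r-\frac t2)$ equals
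$\rho_\delta-r+\frac t2$ if $t\ge2(r-b_\delta)$, and is strictly smaller
otherwise. Every $t\ge2r-r_\delta$ with $0<t<2r$ satisfies
{\rm(\ref{range})} and belongs to the first case.}

\medskip{\bf Remark 3.1.}~
If $r\ge2r_\delta$, then (\ref{range}) reads $2(r-r_\delta)<t<2r$, so it
contains the threshold point $t=2(r-b_\delta)$. Above this point a single
cluster of about $\sqrt{2x}$ words is optimal. Below it, it is cheaper to
plant a tighter cluster in $T$, together with words of the larger set $T'$
which are close to that cluster.

\section{Arbitrary random codes}

We now turn to the ensemble of \cite[\S4]{F}: the code $C_r$ is a uniformly
random subset of $F^n$ of size $M$. For $A\subseteq F^n$ let $Y(A)$ be the
number of $2$-subsets of $A$ whose words are close. The cumulative distance
enumerator, denoted by $\hat{\cal N}_{C_r}(\delta)$ in \cite{F}, is
$Y=Y(C_r)$. By (\ref{beta}),
\begin{equation}\label{mean}
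\E Y=\Theta\big(n^{-1/2}q^{(2r-r_\delta)n}\big).
\end{equation}
The codewords are now distinct, so the set $T$ of Section 3 may be too
small to hold the cluster. To describe what happens then, put
$$m(x)=\min\big\{|A|\;:\;A\subseteq F^n,\ Y(A)\ge x\big\}.$$

\medskip{\bf Theorem 4.1.}~ {\it
Assume that $t>0$ and $t\ge2r-r_\delta$. Let $x=q^{tn+o(n)}$ and
$p_n=\Pr(Y\ge\E Y+x)$.

{\rm(i)} If $t<2\min\{r,1-\rho_\delta\}$, then
$$\textstyle
p_n=\exp_q\Big(-\big(\rho_\delta-r+\frac t2+o(1)\big)\,n\sqrt{2x}\Big).$$

{\rm(ii)} If $2(1-\rho_\delta)<t<\Phi(r)$, then
$$p_n=\exp_q\big(-(1-r+o(1))\,n\,m(x)\big),$$
and $m(x)=q^{\sigma n+o(n)}$ with $\sigma=\Phi^{-1}(t)>\frac t2$.

{\rm(iii)} If $t>\Phi(r)$, then $p_n=0$ for all large $n$.}

\medskip
By Lemma 2.4, the only values of $t$ which may be left out are
$2(1-\rho_\delta)$ and $\Phi(r)$. We begin with the properties of $m(x)$.
Its growth rate follows from a standard argument with types; see
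\cite{KS} and \cite{YAC} for isoperimetric results of this kind.

\medskip{\bf Lemma 4.1.}~ {\it
{\rm(a)} Uniformly for non-empty $A,B\subseteq F^n$, the number of close
pairs in $A\times B$ is at most
$\exp_q\big(n\Phi(\frac1{2n}\log_q(|A||B|))+o(n)\big)$.

{\rm(b)} Let $0<\sigma<1$ and $x=q^{\Phi(\sigma)n+o(n)}$. Then
$m(x)=q^{\sigma n+o(n)}$. For fixed $0<\eps<\frac14$ and large $n$ we have
$m((1+\eps)x)\le(1+2\sqrt\eps)\,m(x)$.}

\medskip{\bf Proof.}~
(a) Let $(U,U')$ be uniform on these pairs and let $i$ be a uniform
coordinate. Let $Z,Z'$ be the $i$-th letters of $U,U'$, and let $W$ consist
of $i$ and the first $i-1$ letters of both words. By the chain rule,
$nH(Z,Z'|W)$ is the logarithm of the number of pairs, while
$nH(Z|W)\le\log_q|A|$ and $nH(Z'|W)\le\log_q|B|$. As
$\Pr(Z\ne Z')\le d/n$, a dilution by $O(1/n)$ gives a $\delta$-triple, and
(a) follows.

(b) Part (a) gives $m(x)\ge q^{\sigma n+o(n)}$. Let $\sigma<\sigma'<1$ and
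take an optimal triple for $\Phi(\sigma')$. Exchange $Z$ and $Z'$ with
probability $\frac12$, recording this in $W$, so that
$H(Z|W)=H(Z'|W)\le\sigma'$. After a slight dilution,
$\Pr(Z\ne Z')<\delta$ and $H(Z,Z'|W)>\max\{\Phi(\sigma),\sigma'\}$. Divide
the coordinates into blocks as in Section 3, and consider the pairs of
words whose joint composition on each block is a fixed rounding of the
distribution of $(Z,Z')$ given $W=w$. There are $q^{nH(Z,Z'|W)+o(n)}$ of
them, all close, and they involve at most $q^{\sigma'n+o(n)}$ words. Hence
$m(x)\le q^{\sigma'n+o(n)}$.

Finally, let $A$ attain $m(x)$. By averaging, it has a subset $A'$ with
$|A'|\le2\sqrt\eps\,|A|$ and $Y(A')\ge3\eps x$. Regard $F$ as a cyclic
group and translate $A'$ by a uniform word $z$. Each close pair of $A'$
lands inside $A$ with probability at most $q^{-n}|A|=o(1)$. So
$Y(A\cup(A'+z))\ge(1+\eps)x$ for some $z$. \qed

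\medskip
The next lemma says that, beyond the Elias point, there are few sets which
are nearly extremal. Each of them is located by a small random sample, as
in the container method.

\medskip{\bf Lemma 4.2.}~ {\it
Let $1-\rho_\delta<\sigma<1$, $t=\Phi(\sigma)$, $a=q^{\sigma n+o(n)}$ and
$h=q^{(t-\sigma)n+o(n)}$. There are at most $q^{o(na)}$ sets
$A\subseteq F^n$ of size $a$ in which every word is close to at least $h$
others.}

\medskip{\bf Proof.}~
By Lemma 2.4, $\sigma<t<2\sigma$; in particular $h$ is exponentially large.
Keep each word of such a set $A$ independently with probability $1/n$. The
Chernoff bound shows that some $A_0\subseteq A$ of size at most $2a/n$
satisfies $A\subseteq B$, where $B$ is the set of all words which are close
to at least $h/(2n)$ words of $A_0$. Write $|B|=q^{\sigma'n}$. If
$\sigma'\ge\sigma$, then Lemma 4.1(a), the concavity of $\Phi$ and
$\Phi(0)=0$ give
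$$\textstyle
\sigma'+t-\sigma\le\Phi\big(\frac{\sigma+\sigma'}2\big)+o(1)
\le\frac t{2\sigma}(\sigma+\sigma')+o(1),
$$
that is, $(\sigma'-\sigma)(1-\frac t{2\sigma})\le o(1)$. Thus
$|B|\le aq^{o(n)}$ in every case. There are $q^{O(a)}$ choices of $A_0$,
and for each of them at most $(e|B|/a)^a\le q^{o(na)}$ choices of $A$. \qed

\medskip{\bf Proof of Theorem 4.1.}~
Part (iii) follows from Lemma 4.1(a) with $A=B=C_r$.

For the upper bound in (i), take the independent words of Section 3 and
complete the set $\{X_1,\dots,X_M\}$ to size $M$ by uniformly chosen new
words. By symmetry this set is distributed as $C_r$. Given $C_r$, two words
$X_i,X_j$ coincide with probability $q^{-n}$, and otherwise form a uniform
pair of distinct codewords. Hence
$\E(\tilde Y|C_r)-\E\tilde Y=(1-q^{-n})(Y-\E Y)$, and (\ref{reverse}) gives
\begin{equation}\label{transfer}
p_n\le M^2\Pr\big(\tilde Y\ge\E\tilde Y+(1-q^{-n})x-1\big).
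\end{equation}
Theorem 3.1 and Corollary 3.1 now give the upper bound.

For the lower bound in (i), we use the construction of Section 3 for a
slight dilution of the pair $(\rho_\delta,\rho_\delta)$; thus $m'=0$. Since
$\frac t2<1-\rho_\delta$, we can arrange that $m=o(|T|)$. The probability
that exactly $m$ codewords lie in $T$ is at least
$$\textstyle
\binom Mm\big(\frac{|T|-m}{q^n}\big)^m\big(1-\frac{|T|}{q^n-M}\big)^M,
$$
which again has the value (\ref{plant}). Given this event, the codewords
inside and outside $T$ are uniformly random subsets of $T$ and of its
complement. As before, they form at least $((1+\eps)^2-o(1))x$ and
$\E Y-O(mM\beta)=\E Y-o(x)$ close pairs on average. Now (\ref{reverse})
completes the proof of (i).

In (ii) we have $1-\rho_\delta<\sigma<r$, and the assertion on $m(x)$
follows from Lemmas 2.4 and 4.1. Fix a small $\eps>0$ and put
$$l=\big\lceil n^2m(x)(1+\E Y/x)\big\rceil=q^{\sigma n+o(n)}.$$
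Condition on $A\subseteq C_r$, where $|A|\le2l=o(M)$. The close pairs with
exactly one word in $A$ contribute at most $|A|M\beta$ to the expectation
of $Y$. The close pairs disjoint from $A$ are a fraction at least
$1-2q^{-n}|A|$ of all close pairs, and the conditioning multiplies the
probability of each by $1-O(|A|/M)$. Since
$\sigma+r-r_\delta<2r-r_\delta\le t$, we obtain, uniformly in $A$,
\begin{equation}\label{conditional}
\E(Y\,|\,A\subseteq C_r)=\E Y+Y(A)+O(lM\beta)=\E Y+Y(A)+o(x).
\end{equation}
A set $A$ attaining $m((1+\eps)x)$ is contained in $C_r$ with probability
at least $(q^{-n}(M-|A|))^{|A|}$. The lower bound in (ii) follows from
(\ref{conditional}), (\ref{reverse}) and Lemma 4.1(b).

For the upper bound we use the high moment argument of Janson,
Oleszkiewicz and Ruci\'nski \cite{JOR}, in the form given by Harel, Mousset
and Samotij \cite{HMS}. Let $\cal A$ be the event that $Y(A)<(1-\eps)x$ for
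all $A\subseteq C_r$ with $|A|\le2l$. Then $\E(Y^l1_{\cal A})$ is at most
the sum of $\Pr(A\subseteq C_r)$ over all sequences of $l$ close pairs
whose union $A$ has $Y(A)<(1-\eps)x$. Every initial segment of such a
sequence has the same property. Summing repeatedly over the last pair and
using (\ref{conditional}), we get
$\E(Y^l1_{\cal A})\le(\E Y+(1-\frac\eps2)x)^l$. By Markov's inequality,
$$\textstyle
\Pr\big(Y\ge\E Y+x,\ {\cal A}\big)
\le\big(1-\frac{\eps x}{2(\E Y+x)}\big)^l
\le\exp\big(-\frac\eps2n^2m(x)\big),
$$
which is negligible.

If $\cal A$ fails, take a set which witnesses this, and repeatedly delete
words close to fewer than $h=\eps x/(2l)$ others. There remains a subset of
$C_r$ as in Lemma 4.2, of a size $a$ with $m((1-2\eps)x)\le a\le2l$. A given
set of size $a$ lies in $C_r$ with probability at most $(q^{-n}M)^a$.
Summing over the sets and over $a$, we see that $\cal A$ fails with
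probability at most
$$\exp_q\big(-(1-r-o(1))\,n\,m((1-2\eps)x)\big).$$
By Lemma 4.1(b), $m((1-2\eps)x)\ge(1-O(\sqrt\eps))\,m(x)$. Letting
$\eps\to0$ proves (ii). \qed

\medskip
For $t\ge2r-r_\delta$ we have $q^{tn}-\E Y\sim q^{tn}$ by (\ref{mean}). In
view of Lemma 4.1(b), the formulas of Theorem 4.1 with $x=q^{tn}$ therefore
hold for $\Pr(Y\ge q^{tn})$; in particular (\ref{intro}) is proved. At a
coarser scale, parts (i) and (ii) combine into one statement.

\medskip{\bf Corollary 4.1.}~ {\it
If $t>0$ and $2r-r_\delta\le t<\Phi(r)$, then
$$
\lim_{n\to\infty}\frac1n\log_q\Big(-\log_q\Pr\big(Y\ge q^{tn}\big)\Big)
=\Phi^{-1}(t).
$$}

{\bf Proof.}~
Only the case $t=2(1-\rho_\delta)$ remains, where $\Phi^{-1}(t)=\frac t2$.
The upper bound on the probability follows from (\ref{transfer}) and
Theorem 3.1. The lower bound follows from part (ii) for slightly larger
$t$. \qed

\medskip{\bf Remark 4.1.}~
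By Lemma 2.4, $2r-r_\delta<\Phi(r)$. So, if $r>\frac12r_\delta$, Corollary
4.1 covers the threshold point $t=2r-r_\delta$. The rate $1/\sqrt n$ given
for this point in \cite[Theorem 4.1]{F} is valid as an upper bound, but the
probability is doubly exponentially small. For example, for $q=2$,
$\delta=\frac14$ and $r=\frac12$ we have $r_\delta\approx0.1887$ and
$\rho_\delta\approx0.3991$. At the threshold point $t\approx0.8113$ the
probability is $2^{-(c+o(1))n2^{tn/2}}$ with $c\approx0.431$.

\medskip{\bf Remark 4.2.}~
For fixed $\delta$, the region $t\ge2r-r_\delta$, $0<t<2r$ of the
$(r,t)$-plane falls, apart from the boundaries, into three areas.

{\bf Area I:} $t<2(1-\rho_\delta)$. It is optimal to plant a sparse subset
of the set $T$, which for $q=2$ is a sphere of about the Elias radius. The
ensembles of Sections 3 and 4 have the same logarithmic asymptotics.

{\bf Area II:} $2(1-\rho_\delta)<t<\Phi(r)$. It is optimal to plant the
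whole of an extremal set. The two ensembles differ even at the scale of
Corollary 4.1.

{\bf Area III:} $t>\Phi(r)$. For large $n$, no code of rate $r$ has
$q^{tn}$ close pairs.

For $q=2$, Kirshner and Samorodnitsky \cite{KS} showed that balls are
extremal to exponential order. This makes $\Phi$ explicit: for
$p\le\frac12$ with $2p(1-p)\ge\delta$,
$$\textstyle
\Phi(H_2(p))=H_2(p)+pH_2\big(\frac\delta{2p}\big)
+(1-p)H_2\big(\frac\delta{2(1-p)}\big).
$$

\medskip{\bf Remark 4.3.}~
We do not treat the other side of the threshold, the event $Y<q^{tn}$ with
$t<2r-r_\delta$. By Tur\'an's theorem, a code in this event has a subcode
of size at least $M^2/(M+2q^{tn})$ without close pairs. For $r>r_\delta$,
any positive lower bound on its probability would therefore give codes
exceeding the asymptotic Gilbert-Varshamov bound.

\section{Conclusion}

Above the threshold of \cite{F}, and for $t>0$, the probability that a
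uniformly random code has $q^{tn}$ close pairs is doubly exponentially
small for $t<\Phi(r)$, and is eventually zero for $t>\Phi(r)$. Apart from
at most two values of $t$, we have given upper bounds and constructions
whose logarithms agree up to a factor $1+o(1)$. In Area I the answer is
explicit and is governed by the Elias bound. In Area II it is expressed
through $m(x)$, so a more explicit answer there is equivalent to finding
this edge-isoperimetric number asymptotically.

For independent codewords, Theorem 3.1 gives the logarithmic asymptotics in
the whole range (\ref{range}), and Corollary 3.1 says in which part of it
the Elias bound is the answer. Deviations below that range, and linear
codes, have not been considered here.

\end{document}
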